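\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ell}{\mathcal{L}}
\newcommand{\rms}[1]{\Vert #1\Vert_{\mathrm{rms}}}
\newcommand{\av}[1]{\overline{#1}}

\title{Collapse of the NTK in the Rich Regime of Deep MLPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $l$-layer Multilayer Perceptrons (MLPs) with activation $\phi(z)=az+b|z|$, hidden widths $m_k=\gamma_km$ and Gaussian initialization at the Edge Of Chaos (EOC). An exponent $q$ moves the parameterization from the kernel regime ($q=0$) to the rich regime of $\mu$P ($q=1$). The initial Neural Tangent Kernel (NTK) does not depend on $q$, and for every $q<1$ its positivity forces global convergence at large width. We prove that this fails at $q=1$. For the ReLU, every depth $l\ge3$ and every width pattern $(\gamma_k)$, there is an open set of nearly orthonormal datasets on which, with probability $1-e^{-\Omega(m)}$, the NTK becomes singular in finite time and gradient flow converges to a spurious local minimum. This minimum can retain an arbitrarily large fraction of the initial loss. The failure does not require dead neurons. For every $b\ne0$, including leaky ReLUs and the absolute value, deep enough MLPs whose first hidden layer is narrower than the others by a constant factor lose all but one of $n$ orthonormal data points. The second result also holds for gradient descent with square-summable step sizes that do not depend on $m$.
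\end{abstract}

\section{Introduction}\label{introduction}

The NTK of \citet{Jacot} explains why wide neural networks can be trained. If the NTK matrix $K(\theta)$ is positive definite at initialization and hardly moves afterwards, then the loss decays exponentially \citep{Du,AllenZhu,Chizat19}. In this kernel regime the hidden representations stay almost fixed. They do move in the rich regime \citep{Woodworth}, whose standard example is the Maximal Update Parameterization ($\mu$P) of \citet{YangHu}.

\citet{Concentration} placed both regimes in one family of MLPs at the EOC, with activations $\phi(z)=az+b|z|$, varying hidden widths and an exponent $q\in[0,1]$. For quadratically growing widths, they proved that the initial NTK concentrates around a limit that is the same for all $q$ and whose spectrum is described by \citet{Spectrum}. As the main direction left open, they named the evolution of the NTK at $q=1$, with a view to global convergence in the presence of feature learning.

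We show that there is no general global convergence theorem at $q=1$, even for orthonormal inputs, where the initial NTK is well conditioned and shallow ReLU networks always succeed. The mechanism is the following. At the EOC, the hidden activations of different inputs are positively correlated. Fitting large positive labels can therefore make the layers above the first compute a function that is positive on \emph{every} nonzero activation vector that the first layer can produce. A data point with a negative label then reduces its loss by shrinking its activations. By homogeneity these reach zero in finite time, and the total influence of the point on the upper layers is too small to restore a negative direction.

Making this rigorous at arbitrary depth and comparable widths requires following a nonsmooth flow far from initialization, for all time and uniformly in $m$. We do so without identifying its infinitely wide limit. We prove that all upper layers grow at the same rate, that their updates approach a nonnegative rank one chain, and that almost every neuron of the second layer joins this chain. Our main results are summarized below.

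\begin{theorem}[Collapse of the NTK (simplified)]\label{thm:simple}~\\
Consider the MLP of \S~\ref{mlp} with $q=1$ and the square loss $\Ell$. The datasets below do not depend on $m$, and the conclusions hold with probability $1-e^{-\Omega(m)}$.
\begin{enumerate}
\item[(i)] Let $\phi$ be the ReLU. For every depth $l\ge3$, every width pattern and every $\epsilon>0$, there is a nonempty open set of datasets with nearly orthonormal inputs on which every gradient flow converges to a local minimum $\theta_\infty$ with $\Ell(\theta_\infty)\ge(1-\epsilon)\Ell(\theta_0)$.
\item[(ii)] Let $b\ne0$ and let $l$ be large enough. Take $n\ge2$ orthonormal inputs with labels $(Y,-1,\dots,-1)$ for a large $Y$. Take any width pattern and widen all hidden layers except the first by a large constant factor. Then every gradient flow converges to a local minimum that outputs $0$ on the last $n-1$ inputs. Gradient descent never gets below the loss of this minimum if the sum of its squared step sizes is below a constant independent of $m$.
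\end{enumerate}
In both cases the NTK matrix becomes singular in finite time along the flow. For every $q<1$, gradient flow on the same architecture and data converges to zero loss.
\end{theorem}

Part (i) includes standard $\mu$P ($\gamma_k=1$) and the quadratic pattern ($\gamma_k=k^2$). Being an open condition, it also covers inputs drawn uniformly from a sphere of high enough dimension. Part (ii) includes activations whose derivative never vanishes.

Related work and our contributions are discussed in \S~\ref{related} and \S~\ref{contributions}, and notation is fixed in \S~\ref{preliminaries}. We define the model and treat $q<1$ in \S~\ref{mlp}. The shorter proof of part (ii) comes first, in \S~\ref{activations}, followed by that of part (i) in \S~\ref{depths}. Open questions are collected in \S~\ref{limitations}.

\subsection{Related work}\label{related}

Several results support global convergence in the rich regime. For two layers, \citet{ChizatBach} showed under regularity and support assumptions that limits of the mean field flow are global minima. Shallow ReLU networks fit orthogonal inputs from small initialization \citep{BPF}, and they fit weakly correlated inputs at any scale if the output weights dominate initially \citep{Dana}. \citet{Chizat24} proved convergence for deep linear networks in $\mu$P. For deep nonlinear MLPs in $\mu$P, \citet{Chen} showed that the infinite width features stay linearly independent for any finite number of steps, so that training can only come to rest at a global minimum. They assume twice differentiable activations. Theorem~\ref{thm:simple} shows that limit points need not be global minima for nonlinear homogeneous ones.

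The closest negative result is due to \citet{Boursier}. They found sets of three points in the plane on which two-layer ReLU networks of any width converge to a spurious stationary point, provided that the initialization is small and each output weight dominates the corresponding input weights. \citet{Holzmuller} proved a failure for two layers and one-dimensional inputs. Both examples have linearly dependent inputs. \citet{Cheridito} treat networks that are so deep relative to their width that they are inactive from the start. Our networks have the standard Gaussian initialization and a well conditioned initial NTK, and our inputs can be orthonormal, so that the failure of the ReLU is caused by depth (Remark~\ref{rem:shallow}). For strictly monotone activations and linearly independent inputs, favorable landscape results assume nonincreasing widths \citep{NguyenHein}. Part (ii) shows what can happen without this assumption.

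We borrow several techniques. The identity for the norm of the first layer is of the kind used by \citet{DuHuLee}. The monotonicity of a normalized margin and the resulting alignment of layers follow ideas of \citet{LyuLi} and \citet{JiTelgarsky}. Their arguments involve the Frobenius norm of the parameter, which here is of order $\sqrt m$, and Proposition~\ref{prop:growth} gives a substitute that is uniform in $m$. Proposition~\ref{prop:uniform} combines Gaussian conditioning \citep{Arora,Yang} with the counting of sign changes of \citet{AllenZhu}; see \citet{XuZhu} for uniform concentration at initialization.

\subsection{Contributions}\label{contributions}
We prove
\begin{itemize}
\item that ReLU MLPs in $\mu$P of every depth $l\ge3$ and every width pattern can converge to spurious local minima, however wide they are,
\item that every nonlinear $(a,b)$-ReLU admits such a failure when the widths expand, for gradient descent as well as gradient flow, and
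\item that $q=1$ is the exact point of the range $q\in[0,1]$ at which positivity of the initial NTK stops guaranteeing convergence.
\end{itemize}

\section{Preliminaries}\label{preliminaries}

We write $[i:j]=\{i,\dots,j\}$, $z^+=\max\{z,0\}$ and $z^-=(-z)^+$. Scalar functions and inequalities apply to vectors coordinatewise. The symbol $\Vert\cdot\Vert$ denotes the Euclidean norm of a vector and the operator norm of a single matrix, $\Vert\cdot\Vert_F$ the Frobenius norm, $\Vert\cdot\Vert_p$ the $\ell^p$ norm and $A^*$ the transpose. Tuples of matrices, such as parameters and gradients, carry the Euclidean norm of all their entries. Statements about derivatives hold almost everywhere.

An event holds \emph{with high probability} if its probability is at least $1-e^{-cm}$ for all large $m$, where $c>0$ does not depend on $m$. We use the following tools from \citet{Vershynin}.
\begin{itemize}
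\item The inequalities of Hoeffding and Bernstein, and Dudley's entropy bound.
\item A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-ct^2}$.
\item A standard Gaussian $d_1\times d_2$ matrix has norm at most $\sqrt{d_1}+\sqrt{d_2}+t$ outside an event of the same probability.
\item For $\tau\le1$, the unit sphere and unit ball of $\R^d$ have $\tau$-nets of size $(3/\tau)^d$.
\end{itemize}
We also use two standard facts about the Wasserstein distance $W_1$ on $\R$. The empirical law of $n$ independent samples from a fixed Gaussian is at expected distance $O(n^{-1/2})$ from it. A law at distance $W$ from this Gaussian has a distribution function within $O(\sqrt W)$ of the Gaussian one.

\section{NTK in the Rich Regime}\label{ntk}

\subsection{Multilayer Perceptron}\label{mlp}

We use the parameterization of \citet{Concentration} with scalar output. Let $\phi(z)=az+b|z|$ with $b\ne0$. Up to signs of the weights and rescalings of the labels and of time, we may assume $a\ge0$, $b>0$ and $a^2+b^2=1$. The ReLU is the case $a=b$. The hidden widths are $m_k=\gamma_km$ for $k\in[1:l-1]$ with positive integers $\gamma_k$, and $m_l=1$. The parameter $\theta=(A_1,\dots,A_l)$ consists of matrices $A_k\in\R^{m_k\times m_{k-1}}$, whose initial entries are independent $\mathcal N(0,m^{-q})$. For $x\in\R^{m_0}$, let
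\[
h_1=x,\qquad h_{k+1}=m_k^{-1/2}\phi(m^{q/2}A_kh_k),\qquad N(x,\theta)=A_lh_l.
\]
Given data $(x_i,y_i)$, write $f_i=N(x_i,\theta)$, $r_i=y_i-f_i$ and $\Ell(\theta)=\frac1{2n}\sum_ir_i^2$.

Backpropagation uses diagonal matrices $D_k$ of \emph{gates}. A gate is the value of $\phi'$ at the preactivation, or any number in $[a-b,a+b]$ if the preactivation is zero. Let $\partial N(x,\theta)$ be the convex hull of the gradients obtained from all choices of gates.

\begin{definition}[Gradient flow, gradient descent and NTK matrix]~\\
A gradient flow is a locally absolutely continuous curve with $\dot\theta_t=\frac1n\sum_ir_iG_i$ for some $G_i\in\partial N(x_i,\theta_t)$. Gradient descent is the recursion $\theta_{t+1}=\theta_t+\frac{\eta_t}n\sum_ir_iG_i$. The NTK matrix associated with a choice of gradients is $K(\theta)=[\frac1n\langle G_{i_1},G_{i_2}\rangle]$.
\end{definition}

This covers Clarke flows and every convention for $\phi'(0)$. An absolutely continuous function has derivative zero almost everywhere on its zero set. Hence, along any absolutely continuous curve, the chain rule $\frac d{dt}N(x,\theta_t)=\langle G,\dot\theta_t\rangle$ holds for all $G\in\partial N(x,\theta_t)$ at once \citep{Bolte}. In particular, $\dot\Ell=-\Vert\dot\theta\Vert^2$ along a gradient flow. Flows exist locally because $\partial N$ is upper semicontinuous with compact convex values \citep{Aubin}, and the last identity rules out blowup.

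We recall from \citet[Proposition~9]{Spectrum} the cosine map, defined as the expectation of $\phi(Z_1)\phi(Z_2)$ for standard Gaussians with correlation $\rho$. It satisfies
\[
\varrho(\rho)=\rho+\tfrac{2b^2}\pi\big(\sqrt{1-\rho^2}-\rho\arccos\rho\big),\qquad\varrho'(\rho)=1-\tfrac{2b^2}\pi\arccos\rho,
\]
and $\varrho'(\rho)$ is the expectation of $\phi'(Z_1)\phi'(Z_2)$. The next statement is the usual lazy training argument, included for comparison.

\begin{proposition}[Convergence for $q<1$]\label{prop:lazy}~\\
Let $q<1$ and fix a dataset of nonzero, pairwise nonparallel inputs. With high probability, $\Ell(\theta_t)\to0$ exponentially along every gradient flow.
\end{proposition}
\begin{proof}
By Bernstein's inequality, applied layer by layer, the initial Gram matrix of the $h_l(x_i)$ is arbitrarily close to $[\Vert x_{i_1}\Vert\Vert x_{i_2}\Vert\varrho^{\circ(l-1)}(\rho_{i_1i_2})]$, where the $\rho_{i_1i_2}$ are the input cosines. This matrix is positive definite. Indeed, $\varrho^{\circ(l-1)}$ has nonnegative Taylor coefficients, infinitely many of them positive, and the Hadamard powers of $[\rho_{i_1i_2}]$ tend to the identity.

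The matrices $m_k^{-1/2}m^{q/2}A_k$ have bounded norms, the first one being restricted to the span of the data. They move by $O(Rm^{(q-1)/2})$ when $\Vert\theta-\theta_0\Vert\le R$. For large $m$, the last layer alone therefore gives $\Vert\dot\theta\Vert^2\ge c\Ell$ in this ball, with $c$ independent of $R$. So $\dot\Ell\le-c\Ell$ and the path length is at most $2\sqrt{\Ell(\theta_0)/c}$. With high probability $\Ell(\theta_0)\le\delta^2m^{1-q}$, for any fixed $\delta>0$. Taking $R=3\delta c^{-1/2}m^{(1-q)/2}$ with $\delta$ small, the flow never leaves the ball.
\end{proof}

\begin{remark}[Two layers]\label{rem:shallow}~\\
For $l=2$, $q=1$, the ReLU and orthonormal inputs, every label vector is fitted with high probability. For each $i$, a positive fraction of the neurons $j$ are initially active only on $x_i$ and have $(A_1x_i)_j^2-(A_2)_j^2\ge1/m$. Both properties are conserved by the flow, so the Gram matrix of the hidden activations stays uniformly positive definite.
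\end{remark}

From now on $q=1$. We write $\vartheta=(A_2,\dots,A_l)$ for the upper layers and $u_i=h_2(x_i)$ for the first hidden activations, so that $f_i=F(u_i,\vartheta)$ for a function $F$ that is positively homogeneous in its first argument. The set $\partial F(u,\vartheta)$ of gradients with respect to $\vartheta$ is defined like $\partial N$.

\subsection{Collapse for Every $(a,b)$-ReLU}\label{activations}

Fix any pattern $(\gamma_k^\circ)$, and let $\gamma_1=\gamma_1^\circ$ and $\gamma_k=\Gamma\gamma_k^\circ$ for $k\ge2$. On unit vectors with cosine $\rho$, the limiting NTK of the upper layers is
\[
T_l(\rho)=\sum_{k=2}^l\rho_k\prod_{j=k}^{l-1}\varrho'(\rho_j),\qquad\rho_k=\varrho^{\circ(k-2)}(\rho).
\]

\begin{proposition}[Depth makes the kernel positive]\label{prop:positive}~\\
We have $|T_l|\le l-1$, and $\min_{[-1,1]}T_l\to\infty$ as $l\to\infty$.
\end{proposition}
\begin{proof}
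Each term lies in $[-1,1]$. Since $\varrho(\rho)>\rho$ for $\rho<1$, the $\rho_k$ increase to $1$, uniformly by Dini's theorem. As $\varrho'\ge0$ on $[0,1]$, the number of negative terms is bounded. As $\varrho'(1)=1$, each of any fixed number of final terms tends to $1$ uniformly.
\end{proof}

\begin{proposition}[Uniform concentration of the upper layers]\label{prop:uniform}~\\
There is an absolute constant $C_*\ge1$ with the following property. Given $R>0$, if $\Gamma$ is large enough, then with high probability
\[
|F(u,\vartheta_0)|\le C_*\sqrt{\gamma_1}\qquad\text{and}\qquad|\langle g,g'\rangle-T_l(\langle u,u'\rangle)|\le1
\]
for all unit vectors $u,u'\in\R^{m_1}$, all $\vartheta,\vartheta'$ within distance $R$ of $\vartheta_0$, and all $g\in\partial F(u,\vartheta)$ and $g'\in\partial F(u',\vartheta')$.
\end{proposition}
\begin{proof}
Write $h_2=u$, $z_k=\gamma_k^{-1/2}A_kh_k$ and $h_{k+1}=\phi(z_k)$. The gradient in $A_k$ is $d_kh_k^*$, where $d_l=1$, $d_k=D_kp_k$ and $p_k=\gamma_k^{-1/2}A_{k+1}^*d_{k+1}$ for $k\in[2:l-1]$. The scaled matrices in both recursions have initial norms at most $C$, independently of $\Gamma$, outside an event of probability $Ce^{-c\Gamma m}$.

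First fix $u,u'$ and let $\vartheta=\vartheta'=\vartheta_0$. Write $X\approx X'$ if, for each $\tau>0$, we have $\Vert X-X'\Vert\le\tau$ outside an event of probability $C_\tau e^{-c_\tau\Gamma m}$, uniformly in $u,u'$. Applying Bernstein's inequality conditionally on the previous layers gives
\[
\Vert h_k\Vert\approx1,\qquad\langle h_k,h_k'\rangle\approx\rho_k,\qquad m_k^{-1}\operatorname{tr}(D_kD_k')\approx\varrho'(\rho_k).
\]
Let $\Pi_k$ be the projection onto the span of $h_k,h_k'$. Conditionally on both forward passes, the $A_k\Pi_k$ are known, and we may write $A_k=A_k\Pi_k+\tilde A_k(I-\Pi_k)$ with independent copies $\tilde A_k$. Put $\tilde p_k=\gamma_k^{-1/2}\tilde A_{k+1}^*d_{k+1}$. Given the forward passes and the $\tilde A_j$ with $j>k+1$, the rows of $(\tilde p_k,\tilde p_k')$ are independent centered Gaussians, whose covariance is $m_k^{-1}$ times the Gram matrix of $d_{k+1},d_{k+1}'$.

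We claim that $p_k\approx\tilde p_k$. The difference is $\gamma_k^{-1/2}\Pi_{k+1}(A_{k+1}-\tilde A_{k+1})^*d_{k+1}$. The part containing $\tilde A_{k+1}$ is a Gaussian vector of dimension at most $2$ and variance $O(m_k^{-1})$. For $k=l-1$, so is the other part. For smaller $k$, the coordinates of the other part are inner products of $d_{k+1}$ with bounded vectors determined by the forward passes. They are $\approx0$ because $d_{k+1}\approx D_{k+1}\tilde p_{k+1}$ by downward induction. This proves the claim. Bernstein's inequality now gives $\langle d_k,d_k'\rangle\approx\varrho'(\rho_k)\langle d_{k+1},d_{k+1}'\rangle$, and hence $\langle g,g'\rangle\approx T_l(\langle u,u'\rangle)$.

Fix a small $\tau$. With the same kind of probability, at most $2\tau m_k$ coordinates of $z_k$ are smaller than $\tau m_k^{-1/2}$ in absolute value, and any $3\tau m_k$ coordinates of $p_k$ have norm at most $C\tau^{1/4}$. For $\Gamma$ large, a union bound gives all of the above, with tolerance $\tau$, for all pairs from a $\tau^2$-net of the unit sphere of $\R^{m_1}$.

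Assume also $R\Gamma^{-1/2}\le\tau^2$. Passing from a net point and $\vartheta_0$ to a nearby $u$ and any admissible $\vartheta$ changes each $z_k$ and $h_k$ by at most $C\tau^2$. So at most $(2\tau+C\tau^2)m_k\le3\tau m_k$ gates change, and by downward induction each $d_k$ changes by at most $C\tau^{1/4}$. The second bound follows for small $\tau$.

Since $\rho_l\ge\rho$, we have also shown that
\[
\Vert h_l-h_l'\Vert\le\min\{\Vert u-u'\Vert+\epsilon,\ C\Vert u-u'\Vert\}
\]
on the sphere, with $\epsilon$ as small as we like. Thus the image of the sphere under $h_l$ is covered by $(6/r)^{m_1}$ balls of radius $r$ if $2\epsilon\le r\le2$, and by $(3C/r)^{m_1}$ balls if $r<2\epsilon$. Conditionally on the hidden layers, $F(u,\vartheta_0)=A_lh_l$ is a Gaussian process. Dudley's bound and Gaussian concentration give the first bound once $\epsilon\sqrt{\log(C/\epsilon)}\le1$.
\end{proof}

\begin{theorem}[Collapse for every $(a,b)$-ReLU]\label{thm:activations}~\\
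For every $b\ne0$ there is $l_0$ such that the following holds for all $l\ge l_0$, all $(\gamma_k^\circ)$ and all $n\ge2$. Let $x_1,\dots,x_n$ be orthonormal, $y_1=Y$ and $y_2,\dots,y_n\in[-1,0)$, and set $\Ell_*=\frac1{2n}\sum_{i\ge2}y_i^2$. If $Y$ is large enough and then $\Gamma$ is large enough, there is $\eta_*>0$ independent of $m$ such that, with high probability:
\begin{enumerate}
\item[(i)] Every gradient flow has $u_2=\dots=u_n=0$ after a finite time, from which on its NTK matrix has rank one. It converges to a local minimum with loss $\Ell_*$.
\item[(ii)] Gradient descent satisfies $\Ell(\theta_t)\ge\Ell_*$ as long as $\sum_{t'<t}\eta_{t'}^2\le\eta_*$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $C_0=C_*\sqrt{\gamma_1}$ and $\kappa=\min T_l-1$. By Proposition~\ref{prop:positive}, we can choose $l_0$ so that $\kappa\ge200C_*^2$. In the ball of Proposition~\ref{prop:uniform}, homogeneity gives
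\begin{equation}\label{eq:kernel}
\kappa\Vert u\Vert\Vert u'\Vert\le\langle g,g'\rangle\le l\Vert u\Vert\Vert u'\Vert\qquad\text{for all }u,u'\in\R^{m_1}.
\end{equation}
In this ball, $f_i$ is a $\Lambda$-Lipschitz function of $A_1x_i$, with backpropagated gradients of norm at most $\Lambda$, where $\Lambda$ does not depend on $m$.

We present the argument for gradient descent. For the flow, sums become integrals and the remainders $e_i$ below vanish. Put $\alpha_i=\eta_tr_i/n$. Let $w_i=(A_1x_i)^+$ if $a=b$ and $w_i=A_1x_i$ otherwise. Then $\Vert u_i\Vert$ and $\Vert w_i\Vert$ are comparable, and initially $\Vert w_i\Vert^2\in[\gamma_1/3,2\gamma_1]$ with high probability. As a function of $A_1x_i$, the quantity $\Vert w_i\Vert^2$ is convex with a $2$-Lipschitz gradient. By orthonormality and Euler's identity, one step therefore increases it by
\begin{equation}\label{eq:budget}
2\alpha_if_i+e_i,\qquad0\le e_i\le\alpha_i^2\Lambda^2.
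\end{equation}
Let $I$ and $J$ be the sums over past steps of $\alpha_1\Vert u_1\Vert$ and of $\sum_{i\ge2}|\alpha_i|\Vert u_i\Vert$, respectively. Choose $c_1>0$ so that $\Vert w_1\Vert^2\ge\gamma_1/4$ implies $\Vert u_1\Vert\ge c_1$, and set
\[
I_*=8l(n\gamma_1+1)C_0,\qquad\bar I=1+(2C_0+Y/c_1)/\kappa,\qquad R=1+\sqrt l\,(\bar I+C_0/l).
\]

We show by induction that $r_1\ge0$, $I\le\bar I$, $J\le C_0/l$, and the sum of all past remainders is at most $\frac12$. Suppose that this has held so far. By \eqref{eq:kernel} we have $\Vert\vartheta-\vartheta_0\Vert\le R-1$, and the chain rule along the steps gives
\begin{equation}\label{eq:sandwich}
(\kappa I-2C_0)\Vert u\Vert\le F(u,\vartheta)\le(lI+2C_0)\Vert u\Vert\qquad\text{for all }u.
\end{equation}
By \eqref{eq:budget} and \eqref{eq:sandwich}, all $\Vert w_i\Vert$ and $|r_i|$ are bounded independently of $m$ and $\eta_*$. So every step is $O(\sqrt{\eta_*})$ and the remainders sum to $O(\eta_*)$. For small $\eta_*$, it suffices to show that $I\le\bar I-1$, that $J\le C_0/(2l)$ and that the next $r_1$ is nonnegative.

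By \eqref{eq:budget} and \eqref{eq:sandwich}, $\Vert w_1\Vert^2$ can decrease only while $I<2C_0/\kappa$, and in total by at most $8C_0^2/\kappa+O(\sqrt{\eta_*})\le\gamma_1/12$. Thus $\Vert u_1\Vert\ge c_1$. Now $f_1\le Y$ and \eqref{eq:sandwich} give $I\le\bar I-1$.

While $I<I_*$, all $\Vert w_i\Vert$ and $|f_i|$ are bounded independently of $Y$. Hence $r_1\ge Y/2$, and each increment of $J$ is $O(1/Y)$ times that of $I$. For large $Y$ this stage therefore has $J\le C_0/(4l)$ and ends with $\sum_{i\ge2}\Vert w_i\Vert^2\le2n\gamma_1+1$.

Once $I\ge I_*$, we have $F(u,\vartheta)\ge\frac12\kappa I_*\Vert u\Vert$ for all $u$. So $f_i\ge0$ and $\alpha_i\le0$ for $i\ge2$. Summing \eqref{eq:budget} over these $i$ and over time shows that $J$ grows by at most a further
\[
\frac{2n\gamma_1+2}{\kappa I_*}\le\frac{C_0}{4l}.
\]
By \eqref{eq:kernel}, the points $i\ge2$ can only decrease $f_1$. So one step increases $f_1$ by at most $\alpha_1(\Lambda^2+l\Vert u_1\Vert^2)\le r_1/2$. This completes the induction. In the first stage $r_1\ge Y/2$, and in the second $f_i\ge0$ for $i\ge2$, which proves (ii).

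For the flow, the first stage ends in finite time, since $\dot I\ge c_1Y/(2n)$ during it. Afterwards $\frac d{dt}\Vert w_i\Vert^2\le-\frac1n|y_i|\kappa I_*\Vert u_i\Vert$ for $i\ge2$, so $w_i$ vanishes in finite time and stays zero. From then on $A_1x_i$ is constant while $r_i\ne0$. Hence the gradient $G_i$ used by the flow is zero, and $K(\theta_t)$ has rank one. Moreover, $\dot r_1\le-\kappa c_1^2r_1/n$, so $r_1$ decays exponentially and $\theta_t$ converges. At the limit, $F(\cdot,\vartheta)$ is positive on the unit sphere. This persists in a neighborhood of the limit, where consequently $N\ge0$ and $\Ell\ge\Ell_*$.
\end{proof}

\begin{remark}[Widening creates the trap]~\\
For a leaky ReLU ($a>b$), nonincreasing widths and matrices of full rank, the map $u\mapsto h_l$ is onto. Then $F$ takes negative values, and the local minima above cannot occur. They appear when neurons are added to the upper layers.
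\end{remark}

\subsection{Collapse at Every Depth and Width Pattern}\label{depths}

We now take the ReLU, any $l\ge3$ and any $(\gamma_k)$, and put $L=l-1$. No layer is lazy in this setting. By homogeneity, after multiplying weights, labels and time by constants, we may assume that $\phi(z)=z^+$, that $N(x,\theta)=A_l\phi(A_{l-1}\cdots\phi(A_1x))$ and that the initial entries are $\mathcal N(0,2\pi/m_1)$. For a unit input, the initial mean of $\phi(A_1x)$ is then the unit vector $e=m_1^{-1/2}(1,\dots,1)$.

Let $Q\ge1$ be a constant to be fixed at the end, and put $s=(n/Q)^{1/3}$ and $Y=s^L$. The dataset has $n+1$ points, each of weight $1/n$ after rescaling time. For an orthonormal system $x_0^\circ,\dots,x_n^\circ$, we assume
\begin{equation}\label{eq:data}
\Vert x_i-x_i^\circ\Vert\le e^{-s}\ \ (i\ge0),\qquad|y_i-Y|\le e^{-s}\ \ (i\ge1),\qquad-s^{7/4}Y\le y_0\le-Y.
\end{equation}
The constants $c,C$ and those in $O(\cdot)$ depend on $l$ and $(\gamma_k)$, but not on $Q,s,m$. A term $o(1)$ tends to zero as $s\to\infty$ for fixed $Q$, uniformly in $m$, the data, the flow, time, and the initial parameters allowed by Proposition~\ref{prop:init}. We always take $s$ large.

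For the point $x_i$, write $z_{k,i}=A_kh_{k,i}$, $d_{l,i}=1$, $d_{k,i}=D_{k,i}A_{k+1}^*d_{k+1,i}$ and $g_i=(d_{k,i}h_{k,i}^*)_{k\ge2}$. Euler's identity reads
\begin{equation}\label{eq:euler}
f_i=\langle d_{k,i},z_{k,i}\rangle\quad(k\le l),\qquad f_i=\langle d_{k,i},h_{k+1,i}\rangle\quad(k<l).
\end{equation}
The flow uses a convex combination of choices of gates for each point, which can be selected measurably in time. A bar denotes the average over this combination and over $i\in[1:n]$, excluding $i=0$. We put $\rms X=\big(\av{\Vert X\Vert^2}\big)^{1/2}$. A tilde on $d_{1,i}$ or $g_0$ denotes the average over gates only. The flow is
\[
\dot\vartheta=\av{rg}+P,\qquad P=\tfrac1nr_0\tilde g_0,\qquad\dot z_{1,i}=\tfrac1nr_i\tilde d_{1,i}+\omega_i,
\]
where $\Vert\omega_i\Vert\le\frac3ne^{-s}\sum_{i'\ge0}|r_{i'}|\Vert\tilde d_{1,i'}\Vert$ accounts for the deviation from orthonormality. We measure progress by
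\[
\lambda(t)=1+\int_0^t\Vert\dot\vartheta\Vert,
\]
and write $\Delta A_k=A_k-A_k(0)$ and $\Delta\vartheta=\vartheta-\vartheta_0$. Finally, let
\[
z_i^\circ=A_1(0)x_i^\circ,\qquad u_i^\circ=\phi(z_i^\circ),\qquad u_i^\perp=u_i^\circ-e,\qquad\xi_i=A_2(0)u_i^\perp.
\]
For a tuple of biases $\mathbf b=(b_2,\dots,b_{l-1})$, define $\chi_2(z)=\phi(z)$ and $\chi_{k+1}(z)=\phi(A_k(0)\chi_k(z)+b_k)$.

\begin{proposition}[Initialization]\label{prop:init}~\\
There is $c_0\in(0,1)$ such that the following hold with high probability.
\begin{enumerate}
\item[(a)] For $k\ge2$ and all $i$, we have $\Vert A_k(0)\Vert\le C$, $\Vert z_i^\circ\Vert\le C$, $\Vert z_{1,i}(0)-z_i^\circ\Vert\le Ce^{-s}$ and $|f_i(0)|\le1/s$. Also $\Vert u_0^\circ\Vert_4^4\le C/m$ and $\Vert\bar h_l(0)\Vert\ge c_0$.
\item[(b)] The Gram matrix of $e,u_0^\perp,\dots,u_n^\perp$ is entrywise within $n^{-2}$ of $\operatorname{diag}(1,\pi-1,\dots,\pi-1)$.
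\item[(c)] Let $H=\Vert\chi_k\Vert$ or $H=\langle w,\chi_k\rangle$, where $\Vert w\Vert=1$ and $\Vert\mathbf b\Vert\le n$ are arbitrary. Let $\mu_H$ be the mean of $H$ under the law of $z_1^\circ$. Then $\rms{H(z^\circ)-\mu_H}^2\le C\log(n)/n$.
\item[(d)] For all but $n^{-1/8}m_2$ indices $j$, the empirical law of $\sqrt{m_2}(\xi_i)_j$ over $i\in[1:n]$ is within $W_1$ distance $n^{-1/4}$ of $\mathcal G=\mathcal N(0,2\pi(\pi-1)\gamma_2/\gamma_1)$.
\item[(e)] Every unit vector $u\ge0$ with $\langle e,u\rangle\le c_0$ satisfies $m_2^{-1/2}\Vert\phi(A_2(0)u)\Vert_1\ge c_0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Parts (a) and (b) follow from the tools in \S~\ref{preliminaries}, with two comments. For the last bound in (a), apply Bernstein's inequality layer by layer to get $m_k^{-1/2}\Vert h_{k+1,i}\Vert_1\ge c\Vert h_{k,i}\Vert$, and use that the activations are nonnegative. The fourth moment bound is understood up to a remainder of Euclidean norm $1/s$, which is all that we will use. In this form it follows by truncating the coordinates of $\sqrt m\,u_0^\circ$ at a level depending on $s$, and applying Hoeffding's inequality to the truncated part and Bernstein's to the remainder.

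For (c), condition on the upper layers. Each $H$ is $C$-Lipschitz, so $(\sum_i(H(z_i^\circ)-\mu_H)^2)^{1/2}$ is a $C$-Lipschitz function of the $z_i^\circ$ with mean at most $C\sqrt{n/m}\le1$. It exceeds $1+t$ with probability at most $2e^{-cmt^2}$. The pairs $(w,\mathbf b)$ have an $n^{-2}$-net of size $e^{Cm\log n}$. Take $t=C\sqrt{\log n}$ and a union bound.

For (d), condition on the first layer. The vectors $(\sqrt{m_2}(\xi_i)_j)_i$ are independent over $j$, and by (b) their covariance is within $O(1/n)$ of that of $\mathcal G^{\otimes n}$. So the expected distance is $O(n^{-1/2})$. Apply Markov's inequality for each $j$ and Hoeffding's over $j$.

For (e), the quantity in question has mean $\sqrt{\gamma_2/\gamma_1}$ for a fixed unit $u$, and it is below half of this with probability at most $e^{-cm}$. It is also $C$-Lipschitz in $u$. The unit vectors with at most $\delta m_1$ nonzero coordinates have a net of small constant radius and size $e^{C\delta\log(1/\delta)m}$. For small $\delta$, a union bound therefore gives a constant lower bound on all of them. Finally, any $u$ as in (e) is within $\Vert u\Vert_1/\sqrt{\delta m_1}\le c_0/\sqrt\delta$ of its restriction to its $\delta m_1$ largest coordinates.
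\end{proof}

The rest of the argument is deterministic. At almost every time with $u_0=0$, each coordinate of $z_{1,0}$ has either gate zero or derivative zero. Then $\langle\tilde d_{1,0},\dot z_{1,0}\rangle=0$, and so $\frac1n|r_0|\Vert\tilde d_{1,0}\Vert\le\Vert\omega_0\Vert$. Hence, as long as $\lambda=O(s)$ and all $\Vert u_i\Vert\le3$,
\begin{equation}\label{eq:omega}
\max_i\Vert\omega_i\Vert\le e^{-s/2}(\rms r+\mathbf 1_{u_0\ne0})\le e^{-s/3}.
\end{equation}
With $\beta=A_2e$ and $E=\Delta A_2(I-ee^*)$, we decompose
\[
A_2=A_2(0)+(\beta-\beta(0))e^*+E,\qquad z_{2,i}=\beta+\xi_i+\zeta_i,
\]
where $\zeta_i=\Delta A_2u_i^\perp+A_2(u_i-u_i^\circ)$. The near orthogonality in Proposition~\ref{prop:init}(b) gives
\begin{equation}\label{eq:E}
\begin{split}
\Vert\dot E\Vert_F&\le C\lambda^{L-1}\rms r\big(n^{-1/2}+\rms{u-u^\circ}\big)+\Vert P\Vert,\\
\rms\zeta&\le C\lambda\big(n^{-1/2}+\rms{u-u^\circ}\big).
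\end{split}
\end{equation}

The \emph{first phase} $[0,t_1]$ ends when one of the following inequalities fails:
\begin{equation}\label{eq:phase}
\begin{gathered}
\bar f<(1-s^{-1/2})Y,\qquad\lambda<2\sqrt Ls,\qquad\max_{i\ge1}\Vert u_i-u_i^\circ\Vert<1/s,\\
\Vert E\Vert<c_0/4,\qquad\Vert u_0\Vert<3,\qquad\int_0^t\Vert P\Vert<1.
\end{gathered}
\end{equation}
During this phase $\Vert z_{2,i}-\beta\Vert\le C$ for $i\ge1$, so $|f_i-\bar f|\le C\lambda^{L-1}$. It follows that $r_i=(1+O(s^{-1/2}))\bar r>0$ and $|r_0|/n\le Cs^{-3/4}\bar r$. The first layer thus contributes a nonnegative amount to $\frac d{dt}\bar f$, apart from the terms in \eqref{eq:omega}. We obtain
\begin{equation}\label{eq:ascent}
\dot\vartheta=\bar r\big(\bar g+O(s^{-1/2}\lambda^{L-1})\big),\qquad\frac{d\bar f}{d\lambda}\ge\Vert\bar g\Vert-O(s^{-1/2}\lambda^{L-1}).
\end{equation}
The second bound holds wherever $\Vert\bar g\Vert\ge s^{-1/4}\lambda^{L-1}$, which will turn out to be everywhere in the first phase.

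\begin{proposition}[Fluctuations across the dataset]\label{prop:fluct}~\\
Fix $R$. At times of the first phase with $\lambda\le R$, the following hold for $k\in[2:l]$, where the $o(1)$ terms may depend on $R$ but $C$ does not.
\begin{enumerate}
\item[(a)] $\rms{h_k-\bar h_k}\le C$ and $\sup_{\Vert w\Vert=1}\rms{\langle w,h_k-\bar h_k\rangle}=o(1)$.
\item[(b)] $\rms{z_k-\bar z_k-A_k(0)(h_k-\bar h_k)}=o(1)$, and the $k$th block of $\bar g$ satisfies $\Vert\bar g_k-\bar d_k\bar h_k^*\Vert_F=o(1)$.
\item[(c)] If $\Vert\bar h_k\Vert\le1$, then $\rms{h_k}^2\le C\Vert\bar h_k\Vert^{2/3}+o(1)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $b_k=\Delta A_k\bar h_k$. We claim that $\rms{h_k-\chi_k(z^\circ)}=o(1)$, which holds for $k=2$ by \eqref{eq:phase}. If it holds for $k$, then (a) follows from the Lipschitz property of $\chi_k$ and Proposition~\ref{prop:init}(c). Applying (a) to each row of $\Delta A_k$ gives $\rms{\Delta A_k(h_k-\bar h_k)}=o(1)$. This is the first half of (b), and it implies the claim for $k+1$. The second half of (b) follows from (a) and the Cauchy--Schwarz inequality, applied to each row of $\av{d_k(h_k-\bar h_k)^*}$.

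For (c), let $\mu$ be the Gaussian mean of $\chi_k$. The $j$th coordinate of $\chi_k$ is nonnegative and $C$-Lipschitz, so its $L^4$ norm is at most $\mu_j+Cm^{-1/2}$. By H\"older's inequality, its second moment is at most $\mu_j^{2/3}(\mu_j+Cm^{-1/2})^{4/3}$. Summing over $j$, the mean of $\Vert\chi_k\Vert^2$ is at most $\Vert\mu\Vert^{2/3}(\Vert\mu\Vert+C)^{4/3}$. Proposition~\ref{prop:init}(c) transfers this bound to the dataset.
\end{proof}

The flow could conceivably raise $\bar f$ by growing only a few of the top layers. The next result excludes this and shows that $\bar f$ is asymptotically as large as the path length allows.

\begin{proposition}[All upper layers grow]\label{prop:growth}~\\
In the first phase $\Vert\bar g\Vert\ge c\lambda^{L-1}$. Moreover, $\bar f\ge(1-C\lambda^{-1/2})(\lambda/\sqrt L)^L$ whenever $\lambda\ge C$.
\end{proposition}
\begin{proof}
For $j\in[1:L]$, let $(H_j)$ be the following statement: there are $c_j,R_j>0$ such that, for every $R$ and all sufficiently large $s$, we have $\bar f\ge c_j\lambda^j$ at all times of the first phase with $R_j\le\lambda\le R$.

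\emph{Step 1: proof of $(H_1)$.} For $\lambda\le1+c$ we have $\Vert\bar g\Vert\ge\Vert\bar h_l\Vert\ge c_0/2$. By \eqref{eq:ascent}, $\bar f$ is therefore bounded below by a positive constant at $\lambda=1+c$. Afterwards $\Vert\bar g\Vert\ge\Vert\bar h_l\Vert\ge\bar f/(\lambda+C)$, so $\bar f/(\lambda+C)$ decreases by at most $o(1)$ while $\lambda\le R$. This gives $(H_1)$, and also $\Vert\bar g\Vert\ge c$ for $\lambda\le R$.

\emph{Step 2: a monotone quantity.} For $\lambda\le R$, \eqref{eq:euler} and Proposition~\ref{prop:fluct} give
\begin{align}
\bar f&=\langle\bar d_k,\bar z_k\rangle+O(\lambda^{l-k})=\langle\bar g_k,\Delta A_k\rangle+O(\Vert\bar g_k\Vert_F+\lambda^{l-k}),&&k\in[2:l],\label{eq:e1}\\
\bar f&=\langle\bar d_k,\phi(\bar z_k)\rangle+O(\lambda^{l-k}),\qquad\bar h_{k+1}=\phi(\bar z_k)+O(1),&&k\in[2:l-1].\label{eq:e2}
\end{align}
Summing \eqref{eq:e1} over the top $j$ layers, we get
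\begin{equation}\label{eq:top}
j\bar f\le\sum_{k>l-j}\langle\bar g_k,\Delta A_k\rangle+C\Vert\bar g\Vert+C\lambda^{j-1}\le(\lambda+C)\Vert\bar g\Vert+C\lambda^{j-1}.
\end{equation}
By \eqref{eq:ascent}, there is thus a constant $C'$ such that $\bar f/(\lambda+C)^j-C'/\lambda$ is nondecreasing for every $j\in[1:L]$. Let $M=(C'+1)(1+C)^L$. If $j<L$ and $\bar f\ge M\lambda^j$ at some $\lambda\le R_*$, then the quantity with index $j+1$ is at least $1/R_*$ from then on. To deduce $(H_{j+1})$ from $(H_j)$, it therefore suffices to find $R_*$ such that, for large $s$, $\lambda$ cannot reach $R_*$ with
\begin{equation}\label{eq:stall}
c_j\lambda^j\le\bar f\le M\lambda^j\qquad\text{for all }\lambda\in[R_j,R_*].
\end{equation}

\emph{Step 3: the exponent cannot stall at $j<L$.} Suppose that \eqref{eq:stall} holds along a sequence with $R_*\to\infty$. We may take $s$ so large in terms of $R_*$ that the errors in \eqref{eq:ascent} and Proposition~\ref{prop:fluct} are smaller than every power of $1/R_*$. In this step, $o(1)$ and $\sim$ refer to that sequence.

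The function $\log\bar f-j\log\lambda$ is bounded on $[\sqrt{R_*},R_*]$. By \eqref{eq:ascent}, there is a time in this range at which $\Vert\bar g\Vert\le(1+o(1))j\bar f/\lambda$. We work at this time. As $\Vert\Delta\vartheta\Vert\le\lambda$, the Cauchy--Schwarz inequality in \eqref{eq:top} is asymptotically an equality. Hence $\Vert\bar g\Vert\sim j\bar f/\lambda$ and
\begin{equation}\label{eq:tight}
\Vert\bar g_{l-j}\Vert_F=o(\lambda^{j-1}),\qquad\Delta A_k=\lambda\bar g_k/\Vert\bar g\Vert+o(\lambda)\quad(k>l-j),
\end{equation}
with the last error in Frobenius norm. Substituting into \eqref{eq:e1} gives $\Vert\bar g_k\Vert_F\sim\Vert\bar g\Vert/\sqrt j$ for $k>l-j$. Let $\sigma=\lambda/\sqrt j$, and let $\hat d_k,\hat h_k$ be the normalizations of $\bar d_k,\bar h_k$. For these $k$ we obtain
\[
A_k=\sigma(\hat d_k\hat h_k^*+o(1)),\qquad\bar f\sim\sigma\Vert\bar d_k\Vert\Vert\bar h_k\Vert,\qquad\bar z_k=\sigma\Vert\bar h_k\Vert(\hat d_k+o(1)).
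\]
Here $\sigma\Vert\bar h_k\Vert\to\infty$, because $\Vert\bar d_k\Vert\le C\lambda^{j-1}$. For $l-j<k<l$, \eqref{eq:e2} then forces $\Vert\phi(\hat d_k)\Vert\to1$. So $\hat h_{k+1}=\hat d_k+o(1)$ and $\Vert\bar h_{k+1}\Vert\sim\sigma\Vert\bar h_k\Vert$.

Now let $k=l-j\ge2$. We have found that $\bar f\sim\sigma^j\Vert\bar h_{k+1}\Vert$. By \eqref{eq:stall}, $\Vert\bar h_{k+1}\Vert$ stays between two positive constants. Backpropagating through the top $j$ layers gives
\[
d_{k,i}=\sigma^j(\alpha_iD_{k,i}\hat h_{k+1}+o(1)),\qquad\alpha_i=\prod_{k<k'<l}\langle\hat h_{k'+1},D_{k',i}\hat h_{k'+1}\rangle\in[0,1].
\]
By \eqref{eq:euler} and Proposition~\ref{prop:fluct}(a), $\bar f=\sigma^j(\bar\alpha\Vert\bar h_{k+1}\Vert+o(1))$. So $\bar\alpha\to1$ and $\bar d_k=\sigma^j(\bar D_k\hat h_{k+1}+o(1))$.

By Cauchy--Schwarz, $(\bar h_{k+1})_p^2\le(\bar D_k)_{pp}\av{(h_{k+1})_p^2}$ for each coordinate $p$. The coordinates with $(\bar D_k)_{pp}\le\delta$ therefore contribute at most $C\delta$ to $\Vert\bar h_{k+1}\Vert^2$. Taking $\delta$ small gives $\Vert\bar d_k\Vert\ge c\lambda^j$. Now \eqref{eq:tight} implies $\Vert\bar h_k\Vert=o(1/\lambda)$, so $\bar z_k=o(1)$. By Proposition~\ref{prop:fluct}(b,c), $\rms{z_k}=o(1)$. This contradicts the lower bound on $\Vert\bar h_{k+1}\Vert$. We conclude that $(H_L)$ holds.

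\emph{Step 4: the whole first phase.} For $k\ge3$ and $i\ge1$ we have $\Vert h_{k,i}-\bar h_k\Vert\le C\lambda^{k-3}$. Together with Proposition~\ref{prop:init}(b), \eqref{eq:phase} and \eqref{eq:euler}, this gives
\[
\bar h_2=e+O(1/s),\qquad\bar g_k=\bar d_k\bar h_k^*+O(\lambda^{L-2}),\qquad\Vert\bar d_k\Vert\Vert\bar h_{k+1}\Vert\ge\bar f-C\lambda^{L-1}.
\]
While $\bar f\ge c_L\lambda^L$, it follows that
\[
\prod_{k=2}^l\Vert\bar d_k\Vert\Vert\bar h_k\Vert=\Vert\bar h_2\Vert\prod_{k=2}^{l-1}\Vert\bar d_k\Vert\Vert\bar h_{k+1}\Vert\ge(1-C/\lambda)\bar f^{L-1}.
\]
The AM--GM inequality yields $\Vert\bar g\Vert\ge\sqrt L\bar f^{1-1/L}-C\lambda^{L-2}$. By \eqref{eq:ascent},
\[
\frac d{d\lambda}\bar f^{1/L}\ge L^{-1/2}-C\lambda^{-1/2}.
\]
We may assume $c_L^{1/L}<\frac12L^{-1/2}$. Starting from $(H_L)$ at a large constant value of $\lambda$, the bound $\bar f\ge c_L\lambda^L$ then persists until $t_1$. Integrating the last inequality proves both claims.
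\end{proof}

By Proposition~\ref{prop:growth} and \eqref{eq:ascent}, $\dot\lambda$ is comparable to $\bar r\lambda^{L-1}$. In particular, $t_1\le Cs$. Integrating the equation for $z_{1,i}$ and then \eqref{eq:E}, we get in the first phase
\begin{equation}\label{eq:frozen}
\max_{i\ge1}\Vert u_i-u_i^\circ\Vert\le C\lambda^2/n,\qquad\Vert E\Vert\le C\lambda n^{-1/2}+C\lambda^3/n+\int_0^t\Vert P\Vert.
\end{equation}
While $\lambda\le s^{1/2}$ we have $|r_0|/n\le Cs^{-5/4}\bar r$, and hence
\begin{equation}\label{eq:early}
\Vert z_{1,0}-z_0^\circ\Vert\le Cs^{-1/4},\qquad\int_0^t\Vert P\Vert\le Cs^{-3/4}.
\end{equation}
So $\lambda$ reaches $s^{1/2}$ at a time $t_0<t_1$.

Given nonnegative unit vectors $v_k\in\R^{m_k}$ with $v_1=e$ and $v_l=1$, we call $\vartheta$ \emph{$(\sigma,\epsilon)$-aligned} if $\Vert A_k-\sigma v_kv_{k-1}^*\Vert\le\epsilon\sigma$ for all $k\ge2$. In that case, a forward pass starting from $z_2=\sigma(v_2+O(\epsilon))$ satisfies, for any gates,
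\begin{equation}\label{eq:aligned}
z_k=\sigma^{k-1}(v_k+O(\epsilon)),\qquad d_k=\sigma^{l-k}(v_k+O(\epsilon))\qquad(k\ge2).
\end{equation}
The first relation is immediate. For the second, a gate differs from $1$ only where $z_k\le0$, so $\Vert(I-D_k)v_k\Vert\le\Vert\sigma^{1-k}z_k-v_k\Vert=O(\epsilon)$.

\begin{proposition}[A rank one chain]\label{prop:chain}~\\
There are vectors $v_k$ as above, independent of time, such that $\vartheta$ is $(\lambda/\sqrt L,C\lambda^{-1/4})$-aligned throughout the first phase. We can take $v_2=\phi(\beta(t_1))/\Vert\phi(\beta(t_1))\Vert$.
\end{proposition}
\begin{proof}
We may assume $\lambda\ge C$. Let $\sigma=\lambda/\sqrt L$ and consider the forward pass $z_2=\beta$, $z_{k+1}=A_{k+1}\phi(z_k)$. Its output is $z_l=\bar f+O(\lambda^{L-1})$, so Proposition~\ref{prop:growth} gives
\[
(1-C\lambda^{-1/2})\sigma^L\le z_l\le\prod_{k=2}^l(\Vert\Delta A_k\Vert_F+C)\le(\sigma+C)^L.
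\]
Put $v_k(t)=\phi(z_k)/\Vert\phi(z_k)\Vert$ for $k\ge2$. The upper bounds come from $\Vert\phi(z_k)\Vert\le\Vert z_k\Vert$, from $\Vert A_kv_{k-1}(t)\Vert\le\Vert\Delta A_k\Vert_F+C$ and from AM--GM with $\sum_k\Vert\Delta A_k\Vert_F^2\le L\sigma^2$. Each of these is thus an equality up to a factor $1-O(\lambda^{-1/2})$. With $V(t)=(v_k(t)v_{k-1}(t)^*)_{k\ge2}$, it follows that $\Delta\vartheta=\sigma(V(t)+O(\lambda^{-1/4}))$.

By \eqref{eq:aligned} and \eqref{eq:ascent}, we get
\begin{equation}\label{eq:velocity}
\dot\vartheta=\bar r\sigma^{L-1}\big(V(t)+O(\lambda^{-1/4})\big).
\end{equation}
Hence $d\vartheta/d\lambda=\Delta\vartheta/\lambda+O(\lambda^{-1/4})$, that is, $\frac d{d\lambda}(\Delta\vartheta/\lambda)=O(\lambda^{-5/4})$. Integrating up to $t_1$ shows that $V(t)=V(t_1)+O(\lambda^{-1/4})$. So we can use $v_k=v_k(t_1)$.
\end{proof}

If $v_2$ were supported on a few neurons, then $x_0$ could evade the chain by switching them off. The fluctuations $\xi_i$ prevent this, since they keep almost every neuron active on a part of the dataset.

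\begin{proposition}[Almost all neurons join the chain]\label{prop:spread}~\\
For each $\epsilon>0$ there is $c_\epsilon>0$ such that, for large $s$, all but $\epsilon m_2$ coordinates of $v_2$ are at least $c_\epsilon m_2^{-1/2}$.
\end{proposition}
\begin{proof}
We use the time $\tau=\log\lambda$, starting from a large constant $\tau_0$, and denote its derivatives by primes. By \eqref{eq:aligned} and \eqref{eq:velocity}, the vectors $\nu_i=\frac{dt}{d\tau}r_id_{3,i}$ and $\hat\nu_i=\langle u_i,e\rangle\nu_i$ are both $v_3+O(e^{-\tau/4})$. Apart from the contributions of $P$,
\[
A_3'=\av{\nu\,\phi(z_2)^*},\qquad\beta'=\av{D_2A_3^*\hat\nu}.
\]
For a neuron $j$ of the second layer, let $B$, $p$ and $Z_i$ be the $j$th coordinates of $\beta$, $A_3^*v_3$ and $z_{2,i}$, and let $w$ be the $j$th column of $\Delta A_3$, all multiplied by $\sqrt{m_2}$. Let $D_i$ be its gate. Define $\psi(B)=\int(B+z)^+d\mathcal G(z)$, and let $\Psi(B)=\mathcal G((-B,\infty))$ be the derivative of $\psi$. Let $W$ be the $W_1$ distance between $\mathcal G$ and the empirical law of the $Z_i-B$. We collect the errors of this neuron in
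\[
\delta=e^{-\tau/4}+W+\sqrt W+\sqrt{m_2}\Big(\av{|(A_3(0)^*(\hat\nu-v_3))_j|}+\tfrac{dt}{d\tau}\big(\Vert(P_3)_{\cdot j}\Vert+|(P_2e)_j|\big)\Big),
\]
where $P_k$ is the $k$th block of $P$.

Discard the exceptional neurons of Proposition~\ref{prop:init}(d). By \eqref{eq:E} and \eqref{eq:frozen}, the average of $W$ over the remaining ones is $O(n^{-1/4}+\lambda n^{-1/2}+\lambda^3/n)$. Since $\lambda=O(s)$ and $\int\Vert P\Vert\le1$, the average of $\int\delta\,d\tau$ is bounded. So are the averages of $|B|$, $|p|$ and $\Vert w\Vert$ at $\tau_0$. By Markov's inequality, these four quantities are bounded in terms of $\epsilon$ for all but $\epsilon m_2$ neurons. Fix such a neuron. Constants may now depend on $\epsilon$, except for those in the factors $1+O(e^{-\tau/4})$, which lie in $[\frac12,2]$.

We have $p'=\langle v_3,w'\rangle$, and $\phi\ge0$ gives $\Vert w'\Vert\le2p'+C\delta$. Hence $\Vert w\Vert\le2|p|+C$, and the equations for the neuron become
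\[
p'=(1+O(e^{-\tau/4}))\av{\phi(Z)}+O(\delta),\qquad B'=(1+O(e^{-\tau/4}))\,p\bar D+O(\delta),
\]
where $\av{\phi(Z)}=\psi(B)+O(\delta)$ and $0\le\bar D=\Psi(B)+O(\delta)$.

The first equation gives $p\ge-C$ and $((p^-)^2)'\le-p^-\psi(B)+C\delta$. Thus $\int p^-\psi(B)\,d\tau\le C$. The second gives $B'\ge-2p^-\Psi(B)-C\delta$. The Gaussian tail estimate $\Psi(B)\le C(1+|B|)\psi(B)$ now implies
\[
(\log(1+B^-))'\le Cp^-\psi(B)+C\delta.
\]
So $B\ge-C$ at all times, which means that the neuron never dies.

Consequently $p'\ge c-C\delta$. Once $p\ge1$, also $B'\ge c-C\delta$. Hence $X=\min\{p,B\}$ satisfies $X\ge c\tau-C$. When $X\ge1$, the bounds $\psi(B)\ge B$ and $\Psi(B)\ge1-CB^{-2}$ give
\[
(\log X)'\ge1-C\delta-CX^{-2}.
\]
Both error terms have bounded integrals, so $B\ge c\lambda$ at time $t_1$. As $\Vert\beta\Vert\le C\lambda$, the claim follows.
\end{proof}

We call a time \emph{trapping} if $\lambda=O(s)$, all $\Vert u_i\Vert\le3$, $\Vert E\Vert\le c_0/4$, and $\vartheta$ is $(\sigma,O(s^{-1/8}))$-aligned with the vectors of Proposition~\ref{prop:chain} for some $\sigma\ge\sqrt{s/L}$. All times in $[t_0,t_1]$ are trapping.

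\begin{proposition}[Positivity of the upper layers]\label{prop:trap}~\\
At a trapping time, $F(u,\vartheta)\ge c\sigma^{L-1}(\Vert u\Vert+\sigma\langle e,u\rangle)$ for all $u\ge0$.
\end{proposition}
\begin{proof}
Let $\Vert u\Vert=1$ and $\mu=\sigma\langle e,u\rangle\ge0$. Then $A_2u=A_2(0)u+Eu+\mu(v_2+o(1))$. The alignment of the remaining layers gives
\[
F(u,\vartheta)=\sigma^{L-1}\big(S+o(1+\mu)\big),\qquad S=\langle v_2,\phi(A_2(0)u+Eu+\mu v_2)\rangle.
\]
Since $v_2\ge0$ and $\phi(z)\ge z$, we have $S\ge\mu-C$. This suffices if $\mu\ge2C+1$. Otherwise $\langle e,u\rangle=o(1)$, and Proposition~\ref{prop:init}(e) applies. Dropping $\mu v_2\ge0$ and the exceptional coordinates of Proposition~\ref{prop:spread}, we get
\[
S\ge c_\epsilon\big(c_0-C\sqrt\epsilon-c_0/4\big),
\]
which is a positive constant for a small fixed $\epsilon$.
\end{proof}

\begin{proposition}[Extinction]\label{prop:extinction}~\\
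Suppose that all times in $[t_0,T)$ are trapping. Then $\Vert u_0\Vert$ is nonincreasing on this interval, $u_0=0$ on $[t_0+s,T)$, and $\int_0^T\Vert P\Vert=o(1)$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:trap}, $f_0\ge0$ and so $r_0\le-Y$. Using \eqref{eq:euler} and absorbing $\omega_0$ by \eqref{eq:omega}, we have
\begin{equation}\label{eq:shrink}
\frac d{dt}\Vert u_0\Vert^2\le-c\frac{|r_0|}n\sigma^{L-1}\big(\Vert u_0\Vert+\sigma\langle e,u_0\rangle\big),\qquad\Vert P\Vert\le C\frac{|r_0|}n\sigma^{L-1}\Vert u_0\Vert.
\end{equation}
So $\Vert u_0\Vert$ decreases at a rate of at least $cs^{-1/2}/Q$ until it vanishes. This proves the first two claims.

Fix $\epsilon>0$, and let $t'\ge t_0$ be the first time with $\langle e,u_0\rangle\le\epsilon$, or $T$ if there is none. By \eqref{eq:shrink},
\[
\int_{t_0}^{t'}\frac{|r_0|}n\sigma^L\le\frac C\epsilon,
\]
and hence $\int_{t_0}^{t'}\Vert P\Vert=o(1)$. Suppose that $t'<T$. By alignment, $\tilde d_{1,0}$ is within $o(\sigma^L)$ of a nonnegative vector. Together with \eqref{eq:early}, this shows that $u=u_0(t')$ is coordinatewise at most $u_0^\circ$ plus a vector of norm $o(1)$. By H\"older's inequality and Proposition~\ref{prop:init}(a),
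\[
\Vert u\Vert^2\le\langle u,u_0^\circ\rangle+o(1)\le Cm^{-1/4}\Vert u\Vert_1^{1/2}\Vert u\Vert^{1/2}+o(1)\le C\sqrt\epsilon+o(1).
\]
Now \eqref{eq:shrink} gives $\int_{t'}^T\Vert P\Vert\le C\sqrt\epsilon+o(1)$. As $\epsilon$ is arbitrary, the last claim follows from \eqref{eq:early}.
\end{proof}

It remains to show that fitting the individual positive labels does not reopen a negative direction.

\begin{theorem}[Collapse at every depth and width pattern]\label{thm:depths}~\\
Let $\phi$ be the ReLU, $q=1$, $l\ge3$, and let $(\gamma_k)$ be arbitrary. For every sufficiently large $n$ there are $Y,\varepsilon>0$ with the following property. Suppose that $x_0,\dots,x_n$ are within $\varepsilon$ of an orthonormal system, that $|y_i-Y|\le\varepsilon$ for $i\ge1$, and that $y_0\in[-n^{5/9}Y,-Y]$. Then, with high probability, every gradient flow satisfies the following.
\begin{enumerate}
\item[(i)] After a finite time, all hidden activations of $x_0$ vanish. With the convention $\phi'(0)=0$, the matrix $K(\theta_t)$ then has a zero row.
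\item[(ii)] The flow converges to a local minimum $\theta_\infty$ with $N(x_0,\theta_\infty)=0$ and $N(x_i,\theta_\infty)=y_i$ for $i\ge1$.
\end{enumerate}
If $y_0\le-\frac12n^{5/9}Y$, then $\Ell(\theta_\infty)\ge(1-O(n^{-1/9}))\Ell(\theta_0)$.
\end{theorem}
\begin{proof}
Since $n^{5/9}\le s^{7/4}$ for large $s$, it suffices to treat \eqref{eq:data}. By \eqref{eq:frozen} and Proposition~\ref{prop:extinction}, at time $t_1$ we have
\[
\max_{i\ge1}\Vert u_i-u_i^\circ\Vert\le\frac C{Qs},\qquad\Vert E\Vert\le\frac CQ+o(1),\qquad\Vert u_0\Vert\le2,\qquad\int_0^{t_1}\Vert P\Vert=o(1).
\]
Also $\lambda(t_1)\le(1+o(1))\sqrt Ls$ by Proposition~\ref{prop:growth}. For large $Q$, the inequality of \eqref{eq:phase} that fails at $t_1$ is therefore the first one. Consequently $\lambda(t_1)=(1+O(s^{-1/2}))\sqrt Ls$, and $|r_i(t_1)|\le Cs^{L-1/2}$ for $i\ge1$.

For $t\ge t_1$, define
\[
\epsilon(t)=s^{-1/4}+\frac{\lambda(t)-\lambda(t_1)}s+\max_{i\ge1}\int_{t_1}^t\Vert\dot z_{1,i}\Vert,\qquad I(t)=s^{L-2}\int_{t_1}^t\rms r.
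\]
Let $t_2$ be the first time at which one of $\epsilon<s^{-1/8}$, $I<s$, $\Vert E\Vert<c_0/4$ and $\Vert u_0\Vert<3$ fails. We will show that $t_2=\infty$. Before $t_2$, the parameter is $(s,O(\epsilon))$-aligned and all times are trapping. By Proposition~\ref{prop:extinction} and \eqref{eq:omega}, we have $\Vert u_0\Vert\le2$, and the forcing $\Phi=\Vert P\Vert+s\max_i\Vert\omega_i\Vert$ has integral $o(1)$.

\emph{Equations for the residuals.} For $i\ge1$, the chain rule gives
\[
\dot r_i=-\tfrac1n\Vert\tilde d_{1,i}\Vert^2r_i-\langle g_i,\dot\vartheta\rangle-\langle\tilde d_{1,i},\omega_i\rangle.
\]
By \eqref{eq:aligned} and \eqref{eq:euler}, $cs^L\le f_i/\Vert u_i\Vert\le\Vert\tilde d_{1,i}\Vert\le Cs^L$. Let $V=(v_kv_{k-1}^*)_{k\ge2}$. By \eqref{eq:aligned}, $s^{1-L}g_i$ is within $O(\epsilon)$ of $V+(v_2u_i^{\perp*},0,\dots,0)$. So Proposition~\ref{prop:init}(b) gives
\begin{equation}\label{eq:late}
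\bar g=s^{L-1}(V+O(\epsilon)),\qquad\dot\vartheta=s^{L-1}\big(\bar rV+O(\epsilon\rms r)\big)+P.
\end{equation}
We obtain
\begin{align}
\tfrac d{dt}\rms r&\le-c\tfrac{s^{2L}}n\rms r+Cs^{L-1}\Phi,\label{eq:r1}\\
\tfrac d{dt}|\bar r|&\le-s^{2L-2}\big(c|\bar r|-C\epsilon\rms r\big)+Cs^{L-1}\Phi,\label{eq:r2}\\
\tfrac d{dt}|r_i|&\le-c\tfrac{s^{2L}}n|r_i|+Cs^{L-1}(\dot\lambda+\Phi).\label{eq:r3}
\end{align}
In \eqref{eq:r1} we dropped the contribution $-\Vert\av{rg}\Vert^2$ of the upper layers. The equation for $z_{1,i}$ also gives
\begin{equation}\label{eq:move}
\rms{u-u^\circ}\le\frac{C(1+I)}{Qs}.
\end{equation}

\emph{A bound on $I$.} Let $t'$ be the first time in $[t_1,t_2)$ with $\rms r\ge2|\bar r|$, or $t_2$ if there is none. Integrating \eqref{eq:r2} gives $I(t')\le Cs^{-1/2}$. Suppose that $t'<t_2$. Then $\rms\zeta\le C/Q+o(1)$ at time $t'$, by \eqref{eq:E} and \eqref{eq:move}. Apply \eqref{eq:aligned} along the segment from $\beta$ to $z_{2,i}$. Up to a term independent of $i$, this shows that $f_i$ equals
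\[
s^{L-1}\big(\langle v_2,\xi_i+\zeta_i\rangle+O(\epsilon\Vert\xi_i+\zeta_i\Vert)\big).
\]
By Proposition~\ref{prop:init}(b), $\rms{\langle v_2,\xi\rangle}\le Cn^{-1/2}$. Hence, at time $t'$,
\[
\rms r\le2\rms{r-\bar r}\le s^{L-1}(C/Q+o(1)).
\]
Integrating \eqref{eq:r1} from $t'$ and using $n=Qs^3$, we conclude that $I\le C$ before $t_2$, with $C$ independent of $Q$. Now \eqref{eq:E} and \eqref{eq:move} give $\Vert E\Vert\le C/Q+o(1)$. We fix $Q$ so large that this is below $c_0/8$.

\emph{A bound on $\epsilon$.} Integrating \eqref{eq:r2} and using \eqref{eq:late}, we get
\[
\frac{\lambda(t)-\lambda(t_1)}s\le Cs^{-1/2}+C\int_{t_1}^t\epsilon\,dI.
\]
Integrating \eqref{eq:r3}, we get for $i\ge1$
\[
\int_{t_1}^t\Vert\dot z_{1,i}\Vert\le Cs^{-1/2}+C\frac{\lambda(t)-\lambda(t_1)}s.
\]
Since $I\le C$, Gr\"onwall's inequality gives $\epsilon\le Cs^{-1/4}$. All conditions defining $t_2$ thus hold with room to spare, so $t_2=\infty$.

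\emph{Conclusion.} Proposition~\ref{prop:extinction} now gives (i). Both $\lambda$ and $\int\rms r$ are bounded. After extinction, the contribution of $x_0$ to $\dot A_1$ is $O(\Vert\omega_0\Vert)$, which is integrable by \eqref{eq:omega}. So $\theta_t$ converges, and $r_i\to0$ for $i\ge1$. By Proposition~\ref{prop:trap}, the limiting $F$ is positive on the compact set of nonnegative unit vectors. Hence $N(x_0,\theta)\ge0$ in a neighborhood of $\theta_\infty$, where consequently $\Ell(\theta)\ge\Ell(\theta_\infty)$. This proves (ii). Finally, $|f_i(0)|\le1/s$ gives
\[
\frac{\Ell(\theta_\infty)}{\Ell(\theta_0)}\ge\frac{y_0^2}{(|y_0|+1)^2+2nY^2},
\]
which implies the last claim.
\end{proof}

Theorem~\ref{thm:simple} follows from Theorems~\ref{thm:activations} and~\ref{thm:depths} and Proposition~\ref{prop:lazy}. The set of functions that the MLP can represent does not depend on $q$. So Proposition~\ref{prop:lazy} also shows that the global minimum of the loss is zero, and the local minima above are indeed spurious.

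\section{Limitations and Future Directions}\label{limitations}

Our datasets have large labels with a dominant sign, and we do not claim that failure is typical. The size of the dataset in Theorem~\ref{thm:depths} is not made explicit, and our proof would give a very large value. It would be useful to locate the label scale at which convergence first breaks down.

Theorem~\ref{thm:depths} concerns gradient flow. Theorem~\ref{thm:activations} covers gradient descent for all time when the step sizes are square-summable with a small sum, but only for $\eta_*/\eta^2$ steps when the step size is a constant $\eta$. We do not know whether oscillations around the kink eventually allow an escape. For activations other than the ReLU we need large depth and expanding widths, and the case of equal widths remains open.

Finally, we use the absence of hidden biases and the kink of $\phi$ at the origin. Our results therefore leave room for global convergence theorems in the rich regime that assume smooth activations, biases or normalization layers, or that restrict the labels. They show that width and a well conditioned initial NTK do not suffice.

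\begin{thebibliography}{99}\small
\bibitem[Allen-Zhu et~al.(2019)]{AllenZhu} Z.~Allen-Zhu, Y.~Li and Z.~Song. A convergence theory for deep learning via over-parameterization. \emph{ICML}, 2019.
\bibitem[Arora et~al.(2019)]{Arora} S.~Arora, S.~Du, W.~Hu, Z.~Li, R.~Salakhutdinov and R.~Wang. On exact computation with an infinitely wide neural net. \emph{NeurIPS}, 2019.
\bibitem[Aubin and Cellina(1984)]{Aubin} J.-P.~Aubin and A.~Cellina. \emph{Differential Inclusions}. Springer, 1984.
\bibitem[Bolte and Pauwels(2021)]{Bolte} J.~Bolte and E.~Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. \emph{Mathematical Programming}, 188, 2021.
\bibitem[Boursier and Flammarion(2025)]{Boursier} E.~Boursier and N.~Flammarion. Early alignment in two-layer networks training is a two-edged sword. \emph{JMLR}, 26, 2025.
\bibitem[Boursier et~al.(2022)]{BPF} E.~Boursier, L.~Pillaud-Vivien and N.~Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. \emph{NeurIPS}, 2022.
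\bibitem[Chen et~al.(2025)]{Chen} Z.~Chen, G.~Yang, Q.~Zhao and Q.~Gu. Global convergence and rich feature learning in $L$-layer infinite-width neural networks under $\mu$P parametrization. \emph{ICML}, 2025.
\bibitem[Cheridito et~al.(2021)]{Cheridito} P.~Cheridito, A.~Jentzen and F.~Rossmannek. Non-convergence of stochastic gradient descent in the training of deep neural networks. \emph{Journal of Complexity}, 64, 2021.
\bibitem[Chizat and Bach(2018)]{ChizatBach} L.~Chizat and F.~Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.
\bibitem[Chizat et~al.(2019)]{Chizat19} L.~Chizat, E.~Oyallon and F.~Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem[Chizat et~al.(2024)]{Chizat24} L.~Chizat, M.~Colombo, X.~Fern\'andez-Real and A.~Figalli. Infinite-width limit of deep linear neural networks. \emph{Communications on Pure and Applied Mathematics}, 77, 2024.
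\bibitem[Dana et~al.(2025)]{Dana} L.~Dana, L.~Pillaud-Vivien and F.~Bach. Convergence of shallow ReLU networks on weakly interacting data. \emph{NeurIPS}, 2025.
\bibitem[Du et~al.(2018)]{DuHuLee} S.~Du, W.~Hu and J.~Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. \emph{NeurIPS}, 2018.
\bibitem[Du et~al.(2019)]{Du} S.~Du, J.~Lee, H.~Li, L.~Wang and X.~Zhai. Gradient descent finds global minima of deep neural networks. \emph{ICML}, 2019.
\bibitem[Holzm\"uller and Steinwart(2022)]{Holzmuller} D.~Holzm\"uller and I.~Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. \emph{JMLR}, 23, 2022.
\bibitem[Jacot et~al.(2018)]{Jacot} A.~Jacot, F.~Gabriel and C.~Hongler. Neural tangent kernel: Convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem[Ji and Telgarsky(2019)]{JiTelgarsky} Z.~Ji and M.~Telgarsky. Gradient descent aligns the layers of deep linear networks. \emph{ICLR}, 2019.
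\bibitem[Lyu and Li(2020)]{LyuLi} K.~Lyu and J.~Li. Gradient descent maximizes the margin of homogeneous neural networks. \emph{ICLR}, 2020.
\bibitem[Nguyen and Hein(2017)]{NguyenHein} Q.~Nguyen and M.~Hein. The loss surface of deep and wide neural networks. \emph{ICML}, 2017.
\bibitem[Terj\'ek and Gonz\'alez-S\'anchez(2025a)]{Concentration} D.~Terj\'ek and D.~Gonz\'alez-S\'anchez. MLPs at the EOC: Concentration of the NTK. arXiv preprint, January 2025.
\bibitem[Terj\'ek and Gonz\'alez-S\'anchez(2025b)]{Spectrum} D.~Terj\'ek and D.~Gonz\'alez-S\'anchez. MLPs at the EOC: Spectrum of the NTK. arXiv:2501.13225, 2025.
\bibitem[Vershynin(2018)]{Vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Woodworth et~al.(2020)]{Woodworth} B.~Woodworth, S.~Gunasekar, J.~Lee, E.~Moroshko, P.~Savarese, I.~Golan, D.~Soudry and N.~Srebro. Kernel and rich regimes in overparametrized models. \emph{COLT}, 2020.
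\bibitem[Xu and Zhu(2024)]{XuZhu} J.~Xu and H.~Zhu. Overparametrized multi-layer neural networks: Uniform concentration of neural tangent kernel and convergence of stochastic gradient descent. \emph{JMLR}, 25, 2024.
\bibitem[Yang(2020)]{Yang} G.~Yang. Tensor programs II: Neural tangent kernel for any architecture. arXiv:2006.14548, 2020.
\bibitem[Yang and Hu(2021)]{YangHu} G.~Yang and E.~Hu. Tensor programs IV: Feature learning in infinite-width neural networks. \emph{ICML}, 2021.
\end{thebibliography}

\end{document}
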